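# A Short Proof of Diagonality for Variational Bayesian Low-rank Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) learning for low-rank subspace clustering (LRSC) is a non-convex problem in two mean matrices and two covariance matrices. Nakajima, Takeda, Babacan, Sugiyama, and Takeuchi based their global solvers on the theorem that all four matrices can be taken diagonal in the singular basis of the data. In this paper, we prove that theorem by a direct comparison. We first complete a square, which reduces the free energy to a function of two moments. We then diagonalize both moments at once, using the fact that deleting rows and columns cannot increase singular values. The proof needs no stationary condition, perturbation, or case distinction, and it shows that the minimum exists. As a by-product, each subproblem of the exact solver reduces to a polynomial equation in one variable.

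## 1 Introduction

Low-rank subspace clustering (LRSC) expresses the samples as linear combinations of one another, and reads the clusters from the low-rank matrix of coefficients. Its variational Bayesian (VB) version [1] estimates the rank from the data. Nakajima et al. [7] found that this non-convex problem can be solved globally. Their main result, Theorem 1 of [7], states that the posterior means and covariances can all be taken diagonal. Both of their solvers rest on it.

The proof sketched in [7] adapts the perturbation analysis of VB matrix factorization [6]. It starts from a solution and perturbs it to show that the second moment of one factor is diagonal. A stationary condition transfers this to the covariance of the other factor, and the remaining diagonalities are left to similar arguments. We know of no proof by another route.¹

We replace this sequence of arguments with one inequality. After one factor is eliminated and the mean of the other is normalized, the free energy consists of spectral terms and two weighted sums of squared matrix entries. Both sums are optimized by diagonal matrices. Repeated or zero singular values and tied prior variances need no separate treatment. The same inequality shows that the $h$-th component uses the $h$-th largest singular value of the data, as the solvers require.

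Several ingredients are borrowed. The singular coordinates, the attention to the second moment, and the Gaussian update for the eliminated factor come from [7]. Eliminating a factor is the idea of variable projection [4], and Wang and Ziyin [9] combine it with the singular value decomposition (SVD) for linear variational autoencoders. Rearrangement inequalities for weights with a nonnegative mixed derivative go back to Lorentz [5]. Proving them by integrating over level sets is classical [3], and the same device is used for matrices in [2]. Our contribution is the normalization that brings VB-LRSC into this form, with the observation that the resulting weight has a nonnegative mixed derivative.

## 2 Background

This section fixes the model and the coordinates.

### 2.1 Model and Free Energy

Let $Y\in\mathbb R^{L\times M}$ be the data, and let $H\le\min(L,M)$. The model of [7] has parameters $A',B'\in\mathbb R^{M\times H}$ and likelihood

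$$p(Y|A',B')=(2\pi\sigma^2)^{-LM/2}\exp\Big(-\tfrac1{2\sigma^2}\|Y-DB'A'^\top\|_{\rm Fro}^2\Big),$$

where the constant dictionary $D$ is set to $Y$. Under the prior, all rows are independent. Those of $A'$ follow $\mathcal N(0,C_A)$ and those of $B'$ follow $\mathcal N(0,C_B)$, with $C_A,C_B$ diagonal and positive definite. We label the $H$ components so that²

$$C=C_AC_B=\mathrm{diag}(c_1,\dots,c_H),\qquad c_1\ge\dots\ge c_H>0.$$

VB learning minimizes the free energy

$$F(r)=\Big\langle\log\frac{r(A',B')}{p(Y|A',B')\,p(A')\,p(B')}\Big\rangle_r\tag{1}$$

over the product densities $r(A')r(B')$. Here $\langle\cdot\rangle_r$ is the expectation under $r$. We only need to consider densities with $F(r)<\infty$, and these have finite second moments.³

### 2.2 Singular Coordinates

Let $Y=\Omega^{\rm left}\Gamma\,\Omega^{{\rm right}\top}$ be a full SVD, with singular values $\gamma_1\ge\dots\ge\gamma_M\ge0$, padded with zeros if necessary. Put

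$$A=\Omega^{{\rm right}\top}A',\qquad B=\Omega^{{\rm right}\top}B',\qquad g_m=\gamma_m^2/\sigma^2.$$

This rotation preserves the priors. Write $\boldsymbol a_m,\boldsymbol b_m\in\mathbb R^H$ for the $m$-th *rows* of $A,B$, regarded as column vectors. Then

$$\frac{\|Y-YB'A'^\top\|_{\rm Fro}^2}{\sigma^2}=\frac{\|\Gamma(I-BA^\top)\|_{\rm Fro}^2}{\sigma^2}=\sum_{m=1}^M g_m\big(1-2\boldsymbol a_m^\top\boldsymbol b_m+\boldsymbol b_m^\top A^\top A\,\boldsymbol b_m\big).\tag{2}$$

The Gaussian posteriors considered in [7] are

$$r(A)=\prod_{m=1}^M\mathcal N(\boldsymbol a_m;\widehat{\boldsymbol a}_m,\Sigma_A),\qquad r(B)=\mathcal N\big(\mathrm{vec}(B);\mathrm{vec}(\widehat B),\breve\Sigma_B\big),\tag{3}$$

where $\widehat{\boldsymbol a}_m$ is the $m$-th row of the mean $\widehat A$. We do not assume this form, since its optimality will follow from the proof. A rectangular matrix is called diagonal if its $(m,h)$ entry vanishes whenever $m\ne h$.

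## 3 Diagonality of the Global VB Solution

In this section, we prove the following theorem by means of two lemmas.

**Theorem 1** (Nakajima et al. [7]) *For any $Y,\sigma^2,C_A,C_B$, the free energy (1) attains its minimum over all product densities at a posterior of the form (3) in which $\widehat A,\widehat B,\Sigma_A,\breve\Sigma_B$ are diagonal.*

Since the hyperparameters are arbitrary, the theorem also covers empirical VB learning, where some or all of $\sigma^2,C_A,C_B$ are optimized. There, restricting to diagonal posteriors does not change the infimum, and a diagonal posterior attains it whenever any posterior does.

The rescaling $(A,B)\mapsto(AC_B^{1/2},BC_B^{-1/2})$ preserves $BA^\top$, the free energy, the form (3), and diagonality. We may therefore take the prior covariances to be $C$ for $A$ and $I$ for $B$.

### 3.1 Reduction to Two Moments

The moments $\widehat A=\langle A\rangle_r$ and $P=\langle A^\top A\rangle_r$ of a density satisfy $P\succ\widehat A^\top\widehat A$. Conversely, given any pair with $P\succ\widehat A^\top\widehat A$, put

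$$\Sigma_A=(P-\widehat A^\top\widehat A)/M,\qquad K_m=I+g_mP,$$

and define $q=q(A)q(B)$ by

$$q(A)=\prod_m\mathcal N(\boldsymbol a_m;\widehat{\boldsymbol a}_m,\Sigma_A),\qquad q(B)=\prod_m\mathcal N(\boldsymbol b_m;\,g_mK_m^{-1}\widehat{\boldsymbol a}_m,\,K_m^{-1}).\tag{4}$$

This density has the form (3), and its moments are $(\widehat A,P)$.

**Lemma 1** *Every product density $r$ with moments $(\widehat A,P)$ satisfies $2F(r)\ge2F(q)=\kappa+\Phi(\widehat A,P)$, where*

$$\Phi(\widehat A,P)=\mathrm{tr}(C^{-1}P)-M\log|P-\widehat A^\top\widehat A|+\sum_m\log|K_m|-\sum_m g_m^2\,\widehat{\boldsymbol a}_m^\top K_m^{-1}\widehat{\boldsymbol a}_m,\tag{5}$$

$$\kappa=LM\log(2\pi\sigma^2)+\sum_m g_m+M\sum_h\big(\log(Mc_h)-1\big).$$

(Proof) Let $Q=\sum_m\langle\boldsymbol b_m^\top K_m\boldsymbol b_m-2g_m\widehat{\boldsymbol a}_m^\top\boldsymbol b_m\rangle_r$. Eq.(2) and the independence of $A$ and $B$ give

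$$-2\langle\log p(Y|A,B)p(A)p(B)\rangle_r=LM\log(2\pi\sigma^2)+\sum_m g_m+2MH\log2\pi+M\log|C|+\mathrm{tr}(C^{-1}P)+Q.$$

Eq.(4) gives

$$\begin{aligned}
2\langle\log q(A)\rangle_r&=-MH\log2\pi-M\log|\Sigma_A|-MH,\\
2\langle\log q(B)\rangle_r&=-MH\log2\pi+\sum_m\big(\log|K_m|-g_m^2\,\widehat{\boldsymbol a}_m^\top K_m^{-1}\widehat{\boldsymbol a}_m\big)-Q.
\end{aligned}$$

Adding the three equations cancels $Q$ and yields

$$2F(r)-2\langle\log(r/q)\rangle_r=\kappa+\Phi(\widehat A,P).$$

The Kullback-Leibler divergence $\langle\log(r/q)\rangle_r$ is nonnegative, and it vanishes at $r=q$. $\square$

If $\widehat A$ and $P$ are diagonal, then so are all the means and covariances in Eq.(4). It remains to show that $\Phi$ has a diagonal minimizer.

### 3.2 A Rearrangement Inequality

The next lemma gives a class of weighted sums of squares that cannot decrease when a matrix is replaced with the diagonal matrix of its singular values.

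**Lemma 2** *Let $w(x,y)=\int_0^x\!\int_0^y\rho(\xi,\eta)\,d\eta\,d\xi$, with $\rho$ continuous and nonnegative. Let $U\in\mathbb R^{N\times H}$, $N\ge H$, have singular values $s_1\ge\dots\ge s_H$. If $x_1\ge\dots\ge x_N\ge0$ and $y_1\ge\dots\ge y_H\ge0$, then*

$$\sum_{m,h}w(x_m,y_h)\,U_{mh}^2\le\sum_h w(x_h,y_h)\,s_h^2.$$

(Proof) Fix $\xi,\eta>0$. The entries with $x_m>\xi$ and $y_h>\eta$ form an upper-left block of $U$, say of size $i\times j$, possibly empty. This block has $\min(i,j)$ singular values, and the $k$-th largest is at most $s_k$. Indeed, in the Courant-Fischer formula

$$s_k=\max_{\dim E=k}\ \min_{\boldsymbol v\in E,\ \|\boldsymbol v\|=1}\|U\boldsymbol v\|,$$

deleting columns restricts the choice of $E$, and deleting rows shortens $U\boldsymbol v$. Hence

$$\sum_{m:\,x_m>\xi}\ \sum_{h:\,y_h>\eta}U_{mh}^2\ \le\ \sum_{h\le\min(i,j)}s_h^2\ =\sum_{h:\,x_h>\xi,\ y_h>\eta}s_h^2.$$

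Multiply by $\rho(\xi,\eta)$ and integrate over $\xi,\eta>0$. $\square$

### 3.3 Proof of Theorem 1

Take any pair with $P\succ\widehat A^\top\widehat A$. Write $P=V\Lambda V^\top$, where $V$ is orthogonal and $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_H>0$. Normalize the mean as

$$U=\widehat AV\Lambda^{-1/2},\qquad\text{so that}\qquad P-\widehat A^\top\widehat A=V\Lambda^{1/2}(I-U^\top U)\Lambda^{1/2}V^\top.$$

The singular values $s_1\ge\dots\ge s_H$ of $U$ therefore lie in $[0,1)$. Since $K_m=V(I+g_m\Lambda)V^\top$, Eq.(5) becomes

$$\Phi=\sum_{k,h}\frac{\lambda_h}{c_k}V_{kh}^2-M\sum_h\log\big(\lambda_h(1-s_h^2)\big)+\sum_{m,h}\log(1+g_m\lambda_h)-\sum_{m,h}w(g_m,\lambda_h)U_{mh}^2,\tag{6}$$

where

$$w(x,y)=\frac{x^2y}{1+xy}=\int_0^x\!\!\int_0^y\frac{2\xi}{(1+\xi\eta)^3}\,d\eta\,d\xi.$$

By Lemma 2, the last sum in Eq.(6) is at most $\sum_h w(g_h,\lambda_h)s_h^2$.

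The first sum is at least $\sum_h\lambda_h/c_h$. This familiar trace inequality also follows from Lemma 2. Applied to the orthogonal matrix $V$ with the weight $xy$, the lemma gives

$$\sum_{k,h}(c_H^{-1}-c_k^{-1})\lambda_hV_{kh}^2\le\sum_h(c_H^{-1}-c_h^{-1})\lambda_h,$$

and $c_H^{-1}\sum_h\lambda_h$ cancels from both sides.

Combining the two bounds, we have

$$\Phi(\widehat A,P)\ge\sum_h f_h(\lambda_h,s_h),\tag{7}$$

where

$$f_h(\lambda,s)=\frac\lambda{c_h}-M\log\big(\lambda(1-s^2)\big)+\sum_m\log(1+g_m\lambda)-w(g_h,\lambda)s^2.$$

Conversely, take any numbers $\lambda_h>0$ and $s_h\in[0,1)$, sorted or not. Substitution in Eq.(5) shows that equality holds in Eq.(7) for the diagonal pair

$$P_{hh}=\lambda_h,\qquad\widehat A_{hh}=s_h\sqrt{\lambda_h}.\tag{8}$$

Finally, $f_h$ is continuous on $(0,\infty)\times[0,1)$. Since $w(g_h,\lambda)\le g_h$, it is bounded below by

$$(\lambda/c_h-M\log\lambda)-M\log(1-s^2)-g_h.$$

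Its sublevel sets are therefore compact, and it has a minimizer. Insert these minimizers into Eq.(8). By Eq.(7), the resulting diagonal pair minimizes $\Phi$. By Lemma 1, the corresponding posterior (4) minimizes $F$, and its $\widehat A,\widehat B,\Sigma_A,\breve\Sigma_B$ are diagonal. $\square$

## 4 Consequence for the Exact Solver

This section records a by-product, which is not needed for Theorem 1. Let $J$ be the rank of $Y$. For empirical VB learning with given $\sigma^2$, the exact solver of [7] applies the homotopy method to a system in $J+5$ unknowns for each $h$. In the variables above, one unknown suffices. Define

$$\psi_h(\lambda)=\sum_{m=1}^J\log(1+g_m\lambda)-\chi\big(w(g_h,\lambda)\big),\qquad
\chi(t)=\begin{cases}t-M-M\log(t/M)&(t>M),\\0&(t\le M).\end{cases}$$

**Corollary 1** *For fixed $\sigma^2$,*

$$\inf_{r,C_A,C_B}2F=LM\log(2\pi\sigma^2)+\sum_m g_m+\sum_{h=1}^H\inf_{\lambda>0}\psi_h(\lambda).$$

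*Each infimum on the right is either zero and approached as $\lambda\to0$, or negative and attained at a positive solution of*

$$\sum_{m=1}^J\frac{g_m}{1+g_m\lambda}=\frac{g_h^2}{(1+g_h\lambda)^2}-\frac{M}{\lambda(1+g_h\lambda)}.\tag{9}$$

*In the second case, Eq.(9) is equivalent on $\lambda>0$ to a polynomial equation of degree $J+1$.*

(Proof) By Section 3.3, we have to minimize $\kappa+\sum_hf_h$ over all triples $(c_h,\lambda_h,s_h)$. No ordering constraint is needed, because Eqs.(4) and (8) realize this value for unsorted $c_h$ as well. For fixed $\lambda_h$, the optimal values are

$$c_h=\lambda_h/M,\qquad s_h^2=1-\frac{M}{\max\{M,\,w(g_h,\lambda_h)\}}.$$

Substituting them gives the stated formula.

We have $\psi_h(\lambda)\to0$ as $\lambda\to0$. If $\psi_h$ takes a negative value, then $g_h>0$, so $h\le J$ and $\psi_h(\lambda)\to\infty$ as $\lambda\to\infty$. The minimum is then attained, at a point where $w(g_h,\lambda)>M$. There, $\psi_h'(\lambda)=0$ is Eq.(9). Multiplying by $\lambda(1+g_h\lambda)\prod_{m\le J}(1+g_m\lambda)$ gives a polynomial equation with leading term $Jg_h\big(\prod_{m\le J}g_m\big)\lambda^{J+1}$. $\square$

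The first case corresponds to the null solution of [7]. In the second case, the posterior is recovered from Eqs.(8) and (4). The single-variable equation of [7] requires an additional constraint on the posterior variances, whereas Eq.(9) is exact.

## 5 Conclusion

We proved the diagonality theorem for VB-LRSC by completing a square and applying one rearrangement inequality twice. The feature of the model that makes this possible is the nonnegative mixed derivative of the weight $x^2y/(1+xy)$. Existence, Gaussianity, the four diagonalities, and the assignment of singular values to components all follow from the same comparison. Like the theorem itself, the argument concerns fully observed data, since missing entries would destroy the form (2).

## Footnotes

¹ The result is treated again in the monograph [8]. As we recall it, that treatment also proceeds by perturbation. We did not have its text at hand, so our comparison is with the argument outlined in [7].

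² This is only a choice of labels, and some such choice is implicit in calling the means diagonal. To keep a given labeling, undo the permutation of the columns and apply the same permutation to the $H$ leading singular triplets of $Y$. Diagonal solutions then remain diagonal.

³ Let $p_0$ be the prior. The free energy is $\mathrm{KL}(r\|p_0)$ plus the expectation of a function bounded below, so $F(r)<\infty$ implies $\mathrm{KL}(r\|p_0)<\infty$. Integrate the inequality $uv\le u\log u-u+e^v$ against $p_0$, with $u=r/p_0$ and $v=\varepsilon(\|A'\|_{\rm Fro}^2+\|B'\|_{\rm Fro}^2)$. For small $\varepsilon>0$ the right-hand side has a finite integral, so the second moments of $r$ are finite.

## References

[1] S. D. Babacan, S. Nakajima, and M. N. Do. Probabilistic low-rank subspace clustering. In *Advances in NIPS 25*, 2012.

[2] E. Carlen and E. H. Lieb. Some matrix rearrangement inequalities. arXiv:math/0402239, 2004.

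[3] J. A. Crowe, J. A. Zweibel, and P. C. Rosenbloom. Rearrangements of functions. *Journal of Functional Analysis*, 66:432–438, 1986.

[4] G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM Journal on Numerical Analysis*, 10:413–432, 1973.

[5] G. G. Lorentz. An inequality for rearrangements. *American Mathematical Monthly*, 60:176–179, 1953.

[6] S. Nakajima, M. Sugiyama, S. D. Babacan, and R. Tomioka. Global analytic solution of fully-observed variational Bayesian matrix factorization. *Journal of Machine Learning Research*, 14:1–37, 2013.

[7] S. Nakajima, A. Takeda, S. D. Babacan, M. Sugiyama, and I. Takeuchi. Global solver and its efficient approximation for variational Bayesian low-rank subspace clustering. In *Advances in NIPS 26*, pages 1439–1447, 2013.

[8] S. Nakajima, K. Watanabe, and M. Sugiyama. *Variational Bayesian Learning Theory*. Cambridge University Press, 2019.

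[9] Z. Wang and L. Ziyin. Posterior collapse of a linear latent variable model. In *Advances in NeurIPS 35*, 2022. arXiv:2205.04009.
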